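# Generalization of Gradient Descent from the Area under the Gibbs Training Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area $A$ under the mean training error of the Gibbs posterior, plotted against inverse temperature, bounds the test error of that posterior. We show that for convex losses the same area, up to a logarithmic factor, also controls the generalization of ordinary stochastic gradient descent from a Gaussian initialization. Training time takes the place of inverse temperature. No noise is injected and no mixing is assumed. For linear classifiers the complexity term is $A\ln(n/A)/n$, with no further dependence on dimension, margin or the norms of the features. Examples show that the result fails for zero initialization and for a model with one ReLU unit.

## 1 Introduction

A model that can fit arbitrary labels does not reveal its test error through its final training error. Maurer, Mirzaei and Pontil (2025) recover the missing information for the Gibbs posterior from its training errors at higher temperatures. Their bound is governed by the area $A(\beta)$ under the mean training error between inverse temperatures $0$ and $\beta$. It extends to Langevin algorithms that come close to the posterior in relative entropy.

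Most models, however, are trained by stochastic gradient descent (SGD) without added noise. Maurer et al. report preliminary experiments suggesting that their guarantees might carry over. Their approximation argument cannot show this, because the law of SGD may be singular with respect to every Gibbs posterior. We ask whether the area bounds the error of SGD all the same, and if so, at which temperature it should be read off.

We answer this question for convex losses.

- If the step sizes sum to $t$ and the Gaussian prior has width $\sigma$, the relevant inverse temperature is $\beta=t/\sigma^2$. After smoothing with any small variance $\epsilon$, the relative entropy of the output to the initialization is at most $4A(\beta)\ln(9/\epsilon)$. The logarithm is necessary.
- The smoothing can be removed for Lipschitz evaluation losses and for the 0-1 loss of linear classifiers. For the latter we also bound the error of a single run.
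- Both random initialization and convexity are needed. Without either one, gradient descent can interpolate with test error near $1/2$ while the area is bounded by a constant.

As an illustration, draw a linear classifier from the prior and train it by gradient descent on the squared hinge loss of $n$ examples, for any time $t\ge n\sigma^2$. With probability at least $1-\delta$ in the sample, whenever $A=A(t/\sigma^2)\le n$,
$$\mathbb E\,[\text{test error}]\le\frac{26A\ln(4n/A)+3\ln(15n^2/\delta)}{n}.\tag{1}$$
If $V$ is the prior probability of zero training loss, then $A\le\ln(1/V)$ at all times. A large volume of solutions therefore forces gradient descent to generalize.

The proof rests on one quantity, the covariance that training destroys between the weights and their initial values. It is at most $4A$. Since SGD never increases the distance between two runs, this covariance also controls how the displacement of the weights depends on the initialization, at every scale. Each scale then costs $O(A)$ nats. In short:

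*For convex losses, training for time $t$ costs no more information than cooling to inverse temperature $t/\sigma^2$, up to a logarithm.*

### 1.1 Related literature

Clerico et al. (2025) give PAC-Bayesian bounds for gradient descent that use only the randomness of the initialization. They allow non-convex losses, but their bound integrates the Laplacian of the loss along the path and diverges with training time. Neu et al. (2021) and Dupuis et al. (2025) perturb the output, at a cost that is polynomial in the inverse noise level. Harel et al. (2025) treat Markov processes with a Gibbs invariant measure and obtain a complexity of order $\beta$.

Stability bounds for gradient descent multiply a cumulative training loss or a squared distance by a smoothness constant (Lei and Ying, 2020; Schliserman and Koren, 2022). Like the tight margin bounds of Larsen and Schalburg (2025), they are polynomial in the norm of the features. They do not exploit random initialization, and they give nothing on the example of Proposition 5.2, where (1) is of order $(\ln n)/n$.

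The idea that prior volume explains the generalization of SGD is known as the volume hypothesis (Valle-Pérez et al., 2019; Chiang et al., 2023). Volume bounds such as those of Buzaglo et al. (2024) concern randomly sampled solutions. Alexander et al. (2025) compare sampling with gradient descent in matrix factorization. For interpolating least squares, optimizing a prior sample gives an exact posterior sample (Matthews et al., 2017). We know of no earlier bound on the error of plain SGD by prior volume for general convex losses.

Several of our tools are borrowed. The correspondence of time with inverse regularization through inequality (3) is classical; see Paik et al. (2025). The drift in Lemma 3.3 is a regularized form of the one in Eldan, Mikulincer and Zhai (2018, Lemma 2), which builds on work of Föllmer and Lehec. Viallard et al. (2024) use interpolations of relative entropy and transport distance in PAC-Bayesian bounds. Section 4 uses Vapnik–Chervonenkis symmetrization.

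## 2 The Gibbs posterior and gradient descent

The sample is $\mathbf x\sim\mu^n$, and hypotheses lie in $\mathbb R^d$. The training loss $\ell(h,x)\ge0$ is convex in $h$, and $\hat L(h)=\frac1n\sum_i\ell(h,x_i)$. The prior is $\pi=\mathcal N(0,\sigma^2I)$, and the Gibbs posterior is $dG_\beta=Z_\beta^{-1}e^{-\beta\hat L}d\pi$. By Lemma 3.1 of Maurer et al. (2025), the area satisfies
$$A(\beta):=\int_0^\beta\mathbb E_{G_\gamma}[\hat L]\,d\gamma=-\ln Z_\beta=\beta\,\mathbb E_{G_\beta}[\hat L]+\mathrm{KL}(G_\beta,\pi).\tag{2}$$

A *schedule* consists of step sizes $\eta_1,\dots,\eta_K>0$ with sum $t$, and a random sequence of batches. It may depend on $\mathbf x$, but it is independent of the initialization. Writing $f_k$ for the mean loss on batch $k$, we require
$$\mathbb E\sum_k\eta_kf_k=t\hat L.$$
This covers full batches, sampling with replacement and random reshuffling. Each step is of one of two kinds:

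- explicit, $h_k=h_{k-1}-\eta_k\nabla f_k(h_{k-1})$, where $\nabla f_k$ must be $1/\eta_k$-Lipschitz;
- implicit, $h_k=\arg\min_h\{\eta_kf_k(h)+\frac12\|h-h_{k-1}\|^2\}$, with no restriction.

Both maps are 1-Lipschitz (Bauschke and Combettes, 2017). For every $u$, both satisfy
$$\eta_kf_k(h_k)+\tfrac12\|h_k-u\|^2\le\eta_kf_k(u)+\tfrac12\|h_{k-1}-u\|^2.\tag{3}$$
For an implicit step this is strong convexity of the minimized function. For an explicit step it follows from convexity and $f_k(h_k)\le f_k(h_{k-1})-\frac{\eta_k}2\|\nabla f_k(h_{k-1})\|^2$.

The initialization is $h_0\sim\pi_0=\mathcal N(0,\sigma_0^2I)$. We assume one of the following.

**(a)** $\sigma_0=\sigma/2$, with no further condition on the loss.

**(b)** $\sigma_0=\sigma$, and $\ell(2h,x)\le4\ell(h,x)$ for all $h$ and $x$.

Condition (b) holds for linear models with hinge, squared hinge, logistic or multiclass cross-entropy loss. Rescaling $h$ leaves $t/\sigma^2$ and the area unchanged, so we choose units in which $\sigma_0=1$. From now on $\nu$ is the law of $h_K$ given $\mathbf x$, and
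$$A=A(t/\sigma^2).$$

Since $\mathrm{KL}(\nu,\pi_0)$ can be infinite, we relax it using the Wasserstein distance $W_2$:
$$\mathrm{KL}_\epsilon(\nu)=\inf_\rho\Big\{\mathrm{KL}(\rho,\pi_0)+\frac{W_2^2(\rho,\nu)}{2\epsilon}\Big\}.$$
This functional is convex in $\nu$. With $\mathcal N_\epsilon=\mathcal N(0,\epsilon I)$ it satisfies
$$\mathrm{KL}(\nu*\mathcal N_\epsilon,\ \pi_0*\mathcal N_\epsilon)\le\mathrm{KL}_\epsilon(\nu).\tag{4}$$
To see this, couple $y\sim\rho$ with $h\sim\nu$ and take an independent $\xi\sim\mathcal N_\epsilon$. Compare $(y,h+\xi)$ with $(y',y'+\xi)$, where $y'\sim\pi_0$. By the chain rule and convexity, their relative entropy is at most $\mathrm{KL}(\rho,\pi_0)+\mathbb E\|h-y\|^2/(2\epsilon)$. Now pass to the second coordinate.

## 3 Bounds on the relative entropy

**Theorem 3.1.** *For every sample, every schedule and $0<\epsilon\le1/7$,*
$$\mathrm{KL}_\epsilon(\nu)\le4A\ln(9/\epsilon).$$

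By (4), this can be substituted in the usual PAC-Bayesian theorem to bound the error of a slightly perturbed output. The proof uses the lost covariance and the mean squared displacement,
$$D=\mathbb E\langle h_0,h_0-h_K\rangle,\qquad M=\mathbb E\|h_K-h_0\|^2.$$

**Lemma 3.2.** *(i) $\mathbb E\sum_k\eta_kf_k(h_k)\le\sigma^2A$.*

*(ii) $D\le4A$ and $D+M/4\le8A$.*

Part (i) says that, with time measured in units of $\sigma^2$, the area under the training curve of SGD is at most the area under the Gibbs curve.

*Proof.* Let $Q(z)=\min_u\{t\hat L(u)+\frac12\|u-z\|^2\}$, a convex function. Talagrand's inequality (1996) states that $W_2^2(\rho,\pi)\le2\sigma^2\mathrm{KL}(\rho,\pi)$ for all $\rho$. Couple $z\sim\pi$ optimally with $u\sim G_\beta$, where $\beta=t/\sigma^2$. Then (2) gives
$$\mathbb E_\pi[Q]\le t\,\mathbb E_{G_\beta}[\hat L]+\sigma^2\mathrm{KL}(G_\beta,\pi)=\sigma^2A.$$
Write $g=h_0$ and $v=h_K-h_0$. In case (a), $\sigma=2$ and $2g\sim\pi$. In case (b), $\sigma=1$ and $Q(2g)\le4Q(g)$. In both cases
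$$\mathbb E\,Q(2g)\le4A.\tag{5}$$

Summing (3) gives, for every $u$,
$$\sum_k\eta_kf_k(h_k)+\tfrac12\|g+v-u\|^2\le\sum_k\eta_kf_k(u)+\tfrac12\|g-u\|^2.\tag{6}$$
For (i), let $u$ attain $Q(g)$. This point does not depend on the batches, so the mean of the right side is $\mathbb E\,Q(g)$. By Jensen's inequality this is at most $\mathbb E_\pi[Q]$, because $\sigma_0\le\sigma$.

For (ii), let $u=2g+r$ attain $Q(2g)$ instead. Expanding the squares in (6) and dropping the first sum gives
$$-\langle g,v\rangle+\tfrac12\|v-r\|^2\le q:=\sum_k\eta_kf_k(u)+\tfrac12\|r\|^2.$$
The mean of $q$ over the batches is $Q(2g)$, so $D\le4A$ by (5). Since $\frac14\|v\|^2\le\frac12\|v-r\|^2+\frac12\|r\|^2$ and $\frac12\|r\|^2\le q$, we also have
$$-\langle g,v\rangle+\tfrac14\|v\|^2\le2q.\tag{7}$$
Taking expectations completes the proof. ∎

The next lemma applies to any map.

**Lemma 3.3.** *Let $v:\mathbb R^d\to\mathbb R^d$ be square integrable under $\pi_0$. For $s\in[0,1]$ let $g_s=sg+\sqrt{1-s^2}\,g'$, with $g,g'\sim\pi_0$ independent, and put $\omega(s)=\frac12\mathbb E\|v(g)-v(g_s)\|^2$. Then*
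$$\mathrm{KL}_\epsilon\big(\mathrm{law}(g+v(g))\big)\le\frac12\mathbb E\|v(g)\|^2+\frac12\int_0^1\frac{\omega(s)}{(1+\epsilon-s)^2}\,ds.$$

*Proof.* Write $g=\xi_1+\dots+\xi_N$ with independent $\xi_k\sim\mathcal N_{1/N}$. Let $v_j=\mathbb E[v(g)\mid\xi_1,\dots,\xi_j]$, $\Delta_0=v_0$ and $\Delta_j=v_j-v_{j-1}$. The $\Delta_j$ are orthogonal in $L^2$. Define
$$c_j=\frac1{1+\epsilon-j/N},\qquad u_k=\sum_{j=0}^kc_j\Delta_j,\qquad y=\sum_{k=1}^N\Big(\xi_k+\frac{u_{k-1}}N\Big).$$
Since $(1-j/N)c_j=1-\epsilon c_j$, we have $g+v(g)-y=\epsilon u_N$.

The first $k-1$ summands of $y$ determine $\xi_1,\dots,\xi_{k-1}$. Given these, the next summand has law $\mathcal N(u_{k-1}/N,I/N)$. By the chain rule and data processing,
$$\mathrm{KL}(\mathrm{law}(y),\pi_0)\le\frac1{2N}\sum_{k=1}^N\mathbb E\|u_{k-1}\|^2=\frac12\sum_{j=0}^N\Big(1-\frac jN\Big)c_j^2\,\mathbb E\|\Delta_j\|^2.$$
The transport term is at most $\frac\epsilon2\sum_jc_j^2\,\mathbb E\|\Delta_j\|^2$. The two bounds add up to
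$$\frac12\sum_{j=0}^Nc_j\,\mathbb E\|\Delta_j\|^2=\frac{c_0}2\mathbb E\|v(g)\|^2+\frac12\sum_{j=1}^N(c_j-c_{j-1})\,\mathbb E\|v(g)-v_{j-1}\|^2.$$
Resampling $\xi_j,\dots,\xi_N$ shows that the last expectation equals $\omega((j-1)/N)$. As a mean conditional variance, $\omega$ is bounded and non-increasing. Use $c_0\le1$ and let $N\to\infty$. ∎

*Proof of Theorem 3.1.* Fix the batches, and regard $v=h_K-h_0$ as a function of $g=h_0$. The map $g\mapsto g+v(g)$ is 1-Lipschitz, so
$$\|v(g)-v(g_s)\|^2\le-2\langle g-g_s,\ v(g)-v(g_s)\rangle.\tag{8}$$
The pair $(g,g_s)$ is exchangeable and $\mathbb E[g_s\mid g]=sg$. Taking expectations therefore gives $\omega(s)\le2(1-s)\,\mathbb E\langle g,-v(g)\rangle$. In particular $D\ge0$. Apply Lemma 3.3 and average over the batches, using convexity of $\mathrm{KL}_\epsilon$:
$$\mathrm{KL}_\epsilon(\nu)\le M/2+D\ln(1+1/\epsilon).\tag{9}$$
By Lemma 3.2, $M/2\le16A-2D$ and $D\le4A$. For $\epsilon\le1/7$ the logarithm exceeds $2$, so the right side is at most
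$$8A+4A\ln(1+1/\epsilon)\le4A\ln(9/\epsilon).\qquad∎$$

**Remarks.** 1. Distance from the initialization alone gives $\mathrm{KL}_\epsilon(\nu)\le M/(2\epsilon)$. Inequality (8) is what turns $1/\epsilon$ into its logarithm.

2. The quantities in (9) are averages over runs of SGD, so estimating them requires no Gibbs sampler.

## 4 Bounds for the unperturbed output

We evaluate hypotheses with a loss $\ell_*$ taking values in $[0,1]$, which need not be convex. Its true and empirical means are $L_*$ and $\hat L_*$. By *linear classification* we mean
$$\ell_*(h,x)=1\{\langle h,z(x)\rangle\le0\},$$
where $z(x)\in\mathbb R^d$ is the feature vector multiplied by the label. The measurable map $z$ is arbitrary.

### 4.1 The mean error

**Theorem 4.1.** *Let $0<\delta<1$. With probability at least $1-\delta$ in $\mathbf x$, simultaneously for all schedules,*
$$\mathbb E_\nu[L_*]\le\mathbb E_\nu[\hat L_*]+2\sqrt{\mathbb E_\nu[\hat L_*]\,\frac Bn}+\frac{2B}n\tag{10}$$
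*in each of the following cases.*

*(i) For linear classification and $A\le n$, with $B=8A\ln(4n/A)+\ln(15n^2/\delta)$.*

*(ii) If $\ell_*$ is $m$-Lipschitz in $h$, with $B=4A\ln(63+9n^2m^2)+\ln(15n/\delta)$.*

In (i), small perturbations may change many predictions, because no margin is assumed. We first bound this effect near a Gaussian point.

**Lemma 4.2.** *Let $z_1,\dots,z_N\in\mathbb R^d$, and call $\{i:\langle h,z_i\rangle\le0\}$ the pattern of $h$. For each pattern $P$ that occurs, let $d_P(y)$ be the distance from $y$ to the hypotheses with that pattern. Then*
$$\mathbb E_{y\sim\pi_0}\sum_Pe^{-d_P(y)^2/(2\epsilon)}\le e^{N\sqrt\epsilon}.$$

*Proof.* Suppose the patterns occurring in the open ball of radius $r$ about $y$ shatter an index set $I$. The vectors $(z_i)_{i\in I}$ are then linearly independent. Indeed, suppose $\sum_Ic_iz_i=0$ with some $c_i>0$. A point with $\langle h,z_i\rangle>0$ exactly where $c_i>0$ gives a contradiction.

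Fix $i\in I$. Every pattern on $I\setminus\{i\}$ occurs in the ball with both outcomes at $i$, hence by convexity also with $\langle h,z_i\rangle=0$. So the intersection of the ball with $z_i^\perp$ is a convex set that shatters $I\setminus\{i\}$. By induction the ball meets $\bigcap_Iz_i^\perp$. This means $\|\Pi_Iy\|<r$, where $\Pi_I$ projects onto the span of $(z_i)_{i\in I}$.

Pajor's lemma (1985) states that a finite set family shatters at least as many sets as it has members. Therefore
$$\#\{P:d_P(y)<r\}\le\#\{I\text{ independent}:\|\Pi_Iy\|<r\}.$$
Integrate against $(r/\epsilon)e^{-r^2/(2\epsilon)}dr$ and take expectations. As $\|\Pi_Iy\|^2$ has the $\chi^2$ distribution with $|I|$ degrees of freedom, the result is at most $\sum_I(1+1/\epsilon)^{-|I|/2}\le(1+\sqrt\epsilon)^N$. ∎

The function $\psi(p,p')=(p'-p)^2/(2(p+p'))$, with $\psi(0,0)=0$, is jointly convex. Define
$$F(h)=n\,\psi(\hat L_*(h),L_*(h)),\qquad\Psi(y)=\sup_h\Big\{F(h)-\frac{\|h-y\|^2}{2\epsilon}\Big\}.$$
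We complete the probability space, so that such suprema are measurable.

**Lemma 4.3.** *We have $\mathbb E_{\mathbf x}\mathbb E_{\pi_0}[e^\Psi]\le(n+1)e^b$, where $b=2n\sqrt\epsilon$ for linear classification and $b=2\epsilon n^2m^2$ for an $m$-Lipschitz loss.*

*Proof.* For classification, draw an independent sample $\mathbf x'$ and consider patterns on all $2n$ points. For a pattern $P$ with $a$ errors on $\mathbf x$ and $a'$ errors on $\mathbf x'$, put $F_P=\psi(a,a')$. Jensen's inequality gives
$$e^{\Psi(y)}\le\mathbb E_{\mathbf x'}\sum_Pe^{F_P-d_P(y)^2/(2\epsilon)}.$$
Swap each pair $(x_i,x_i')$ independently with probability $1/2$. This preserves the law of the samples and only relabels the patterns. Suppose $P$ contains exactly one member of $k$ of the pairs. If $k=0$ then $F_P=0$. Otherwise $F_P\le S^2/(2k)$, where $S$ is a sum of $k$ random signs. Hoeffding's inequality gives $\Pr\{S=s\}\le e^{-s^2/(2k)}$, so the mean of $e^{F_P}$ is at most $k+1\le n+1$. Now apply Lemma 4.2 with $N=2n$.

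In the Lipschitz case, $|\partial_1\psi|+|\partial_2\psi|\le2$. Hence $F$ is $2nm$-Lipschitz and $\Psi\le F+2\epsilon n^2m^2$. Also $\psi\le\kappa$, the relative entropy of two Bernoulli variables. For fixed $h$ one has $\mathbb E_{\mathbf x}e^{n\kappa(\hat L_*(h),L_*(h))}\le n+1$ (Seeger, 2002; Maurer, 2004). ∎

*Proof of Theorem 4.1.* For any coupling of $y\sim\rho$ and $h\sim\nu$, the change of measure inequality gives
$$\mathbb E\,F(h)\le\mathbb E\,\Psi(y)+\frac{\mathbb E\|h-y\|^2}{2\epsilon}\le\ln\mathbb E_{\pi_0}[e^\Psi]+\mathrm{KL}(\rho,\pi_0)+\frac{\mathbb E\|h-y\|^2}{2\epsilon}.$$
Use convexity of $\psi$, Lemma 4.3 and Markov's inequality. With probability at least $1-\delta$, every distribution $\nu$ satisfies
$$n\,\psi\big(\mathbb E_\nu[\hat L_*],\mathbb E_\nu[L_*]\big)\le\mathrm{KL}_\epsilon(\nu)+b+\ln\frac{n+1}\delta.$$
If the left side is at most $B$, solving a quadratic inequality gives (10).

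For (ii), apply Theorem 3.1 with $\epsilon=1/(7+n^2m^2)$, so that $b\le2$.

For (i), take a union bound over $\epsilon=j^2/n^2$ with integers $1\le j\le n/\sqrt7$, and choose $j=\lfloor A\rfloor+1$. Theorem 3.1 bounds the left side by
$$8A\ln(3n/A)+2A+2+\ln(n(n+1)/\delta)\le B.$$
If this $j$ exceeds $n/\sqrt7$, then $2B\ge4j>n$ and (10) is trivial. ∎

**Corollary 4.4.** *Consider linear classification with $\ell\ge\ell_*$. With probability at least $1-\delta$, inequality (1) holds for all full-batch schedules with $t\ge n\sigma^2$ and $A\le n$.*

*Proof.* By (3) with $u=h_{k-1}$, the training loss does not increase. Lemma 3.2(i) then gives $\mathbb E_\nu[\hat L_*]\le\sigma^2A/t\le A/n$. The right side of (10) is thus at most $(2A+3B)/n$. ∎

### 4.2 A single run

**Theorem 4.5.** *Consider linear classification with $n\ge2$. Fix a schedule, possibly depending on $\mathbf x$, with $\sum_k\eta_kf_k=t\hat L$ for every realization of the batches. With probability at least $1-\delta$ in the sample, the batches and the initialization,*
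$$L_*(h_K)\le\hat L_*(h_K)+2\sqrt{\hat L_*(h_K)\frac Bn}+\frac{2B}n,\qquad B=C\Big(A+\ln\frac n\delta\Big)\ln n,$$
*where $C$ is a universal constant.*

The condition holds for full batches. It also holds for complete epochs with equal batch sizes and a step size that is constant within each epoch. The proof is in Appendix A.

## 5 Examples

We first show that Theorem 3.1 has the correct order in both $A$ and $\epsilon$.

**Proposition 5.1.** *For every $d$ there is an instance of case (b) with $A\le d\ln2$ and $\mathrm{KL}_\epsilon(\nu)\ge d\big(\frac16\ln\frac1\epsilon-\ln2\big)$ for all $\epsilon\le1$.*

*Proof.* Let $\ell(h,x)=\sum_j\min(h^{(j)},0)^2$, summing over coordinates. Then $Z_\beta\ge2^{-d}$. One explicit step of size $1/2$ sets the negative coordinates to zero. In each coordinate, the interval $[-\sqrt\epsilon,\sqrt\epsilon]$ has probability at least $1/3$ under $\nu*\mathcal N_\epsilon$ and at most $\sqrt\epsilon$ under $\pi_0*\mathcal N_\epsilon$. Apply (4), independence of the coordinates, and $\kappa(p,p')\ge p\ln(1/p')-\ln2$. ∎

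The remaining examples use $\sigma=1$ and the squared hinge loss $(1-\text{margin})_+^2$.

**Proposition 5.2.** *For every $n\ge2$ there is a linear classification problem with $A(\beta)\le13$ for all samples and all $\beta$, and with the following property. With probability at least $1-\frac1{2n}-2^{1-n}$, full-batch gradient descent from $h_0=0$, with any admissible constant step size, eventually has training error zero and test error at least $\frac12(1-n^{-2})$.*

Started from the prior, the same algorithm has mean test error $O(\ln(n/\delta)/n)$ for all $t\ge n$, by Corollary 4.4.

*Proof.* Let $h=(a,b,c_1,\dots,c_{n^3})$. With probability $1/2$ an example has margin $\langle h,z_0\rangle=a$. Otherwise an index $i$ is drawn uniformly, and the margin is
$$\langle h,z_i\rangle=n^3(b-a)+n^2c_i.$$
The training loss vanishes if $1\le a\le2$, $b\ge4$ and $c_i\ge-n$ for all sampled $i$. This event has prior probability at least $0.135\cdot(3.1\cdot10^{-5})\cdot0.84>e^{-13}$.

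With the stated probability, the sample contains $k$ examples of the second kind, where $1\le k<n$, and their indices are distinct. Starting from zero, they share a residual $r_1=1-\langle h,z_i\rangle$ by symmetry. Let $r_0=1-a$.

While both residuals are nonnegative, a gradient step multiplies $(r_0,r_1)$ by a matrix with nonnegative entries. The off-diagonal entries are positive because $\langle z_0,z_i\rangle<0$, and the diagonal entries are nonnegative by the step size condition. So the residuals stay nonnegative, and the iterates are those of least squares. They converge to the point in the span of the data whose margins all equal one.

At this point $a=1$, $b=kn^3\alpha$, and $c_i=n^2\alpha$ for sampled $i$, where $\alpha=(1+n^3)/(kn^6+n^4)$. Every unsampled index has $c_i=0$, and so has margin
$$1-n^4\alpha=1-\frac{1+n^3}{1+kn^2}<0.\qquad∎$$

**Proposition 5.3.** *There is a model with one ReLU unit and $A(\beta)\le4$ for all samples and all $\beta$, with the following property. Conditionally on an event of prior probability $1/2$, full-batch gradient descent with constant step size at most $1/2$ reaches training error zero, while its mean test error is always at least $\frac12(1-1/n)$.*

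*Proof.* Let $h=(b,c_1,\dots,c_{n^2})$, and give a uniformly drawn example $i$ the margin $n\max(b,0)+c_i$. The training loss vanishes if $b\ge2$ and $c_i\ge-n$ for all sampled $i$. This has prior probability at least $0.0227\cdot0.84>e^{-4}$.

If $b<0$ initially, then $b$ never moves. Each sampled $c_i$ converges to the maximum of its initial value and one. Each unsampled $c_i$ keeps its initial value, which is negative with probability $1/2$. ∎

## 6 Conclusion

For convex losses, the area under the Gibbs training curve up to $\beta=t/\sigma^2$ controls the generalization of randomly initialized SGD at time $t$. This holds even when the two algorithms produce very different distributions. Proposition 5.3 shows that an extension to neural networks needs further assumptions. The logarithm is necessary in Theorem 3.1, but we do not know whether it is necessary in (1). We have not optimized the constants or evaluated the bounds numerically.

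## Appendix A. Proof of Theorem 4.5

Fix the sample and the batches, and write $h_K=T(g)=g+v(g)$. The map $T$ is 1-Lipschitz and $v$ is 2-Lipschitz. By the assumption on the schedule, (7) holds with $q=Q(2g)$, and Lemma 3.2 applies to this fixed sequence of batches.

A $c$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{c^2\lambda^2/2}$ for all real $\lambda$ (Boucheron et al., 2013). Average over $\lambda\sim\mathcal N(0,1/(2c^2))$ and use $f^2\le2(\mathbb Ef)^2+2(f-\mathbb Ef)^2$. For $c=2$ this gives
$$\mathbb E\,e^{f^2/32}\le\sqrt2\,e^{\mathbb E[f^2]/16}.\tag{11}$$

**Step 1: a tail bound for the contraction.** Let $\tau=\operatorname{tr}(I-\nabla T)$, which exists almost everywhere. We use a Gaussian change of variables along a monotone shift, a standard device (Üstünel and Zakai, 2000).

The map $g\mapsto g-v(g)/2=\frac32g-\frac12T(g)$ is Lipschitz and injective. The eigenvalues $\lambda_i$ of $\nabla T$ lie in the unit disc, and $1+z\ge e^{z/2}$ on $[0,1]$. So the Jacobian determinant of this map has modulus at least
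$$\prod_i\Big(1+\frac{1-\operatorname{Re}\lambda_i}2\Big)\ge e^{\tau/4}.$$
The change of variables formula and (7) give
$$1\ge\mathbb E\exp\Big(\frac\tau4+\frac{\langle g,v\rangle}2-\frac{\|v\|^2}8\Big)\ge\mathbb E\,e^{\tau/4-q}.$$
The function $\sqrt{2q}=\min_u(2t\hat L(u)+\|u-2g\|^2)^{1/2}$ is 2-Lipschitz. By (5) and (11), $\mathbb Ee^{q/16}\le\sqrt2e^{A/2}$. Hölder's inequality with weights $1/17$ and $16/17$ now yields
$$\mathbb E\,e^{\tau/68}\le\sqrt2\,e^{A/2}.\tag{12}$$

**Step 2: approximation at each scale.** Let $J=\lceil2\log_2n\rceil$ and $\delta'=\delta/(2J+5)$. Write $g=\xi_1+\dots+\xi_{J+1}$ with independent $\xi_k\sim\mathcal N_{s_k}$, where $s_k=2^{-k}$ for $k\le J$ and $s_{J+1}=2^{-J}$. Let $\mathbb E_k$ denote expectation given $\xi_1,\dots,\xi_k$, and put $v_k=\mathbb E_kv$.

For $0\le k\le J$ the conditional covariance of $g$ is $2^{-k}I$. Apply (8) to two conditionally independent copies of $g$, and then integrate by parts:
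$$\mathbb E_k\|v-v_k\|^2\le-2\,\mathbb E_k\langle g-\mathbb E_kg,\ v\rangle=2^{1-k}\,\mathbb E_k\tau.$$
By (12) and the inequalities of Jensen and Markov, $\mathbb E_k\tau\le34A+68\ln(\sqrt2/\delta')$ except with probability $\delta'$. Conditionally, $2^{k/2}\|v-v_k\|$ is a 2-Lipschitz function of a standard Gaussian vector, so (11) applies to it. Hence, except with probability $2(J+1)\delta'$,
$$2^k\|v-v_k\|^2\le R:=136A+304\ln(\sqrt2/\delta')\qquad\text{for all }0\le k\le J.\tag{13}$$
Also $\|v_0\|^2\le M\le32A\le R$.

**Step 3: change of measure.** Put $\Delta_0=v_0$ and $\Delta_k=v_k-v_{k-1}$, and define
$$y=\sum_{k=1}^{J+1}(\xi_k+\Delta_{k-1}),\qquad U=\sum_{k=1}^{J+1}\frac{\langle\xi_k,\Delta_{k-1}\rangle}{s_k},\qquad W=\sum_{k=1}^{J+1}\frac{\|\Delta_{k-1}\|^2}{s_k}.$$
Then $y=g+v_J$. Under (13) we have $\|\Delta_k\|^2\le6\cdot2^{-k}R$, so $W\le12(J+1)R$. Moreover $\|h_K-y\|^2\le R/n^2$.

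Take $\Psi$ as in Section 4.1, with $\epsilon=n^{-2}$. Each shift $\Delta_{k-1}$ is determined by the preceding increments. Applying the Gaussian shift formula one increment at a time gives
$$\mathbb E\,e^{\Psi(y)-U-W/2}=\mathbb E_{\pi_0}[e^\Psi],\qquad\mathbb E\,e^{U-W/2}=1.$$
By Markov's inequality, except with probability $2\delta'$,
$$\Psi(y)\le\ln\mathbb E_{\pi_0}[e^\Psi]+W+2\ln(1/\delta').$$
By Lemma 4.3, $\mathbb E_{\pi_0}[e^\Psi]\le e^2(n+1)/\delta'$ except with probability $\delta'$ in the sample. With total probability at least $1-\delta$, therefore,
$$F(h_K)\le\Psi(y)+\frac R2\le(12J+13)R+2+\ln(n+1)+3\ln\frac1{\delta'}\le C\Big(A+\ln\frac n\delta\Big)\ln n.$$
Solving for $L_*(h_K)$, as in Theorem 4.1, completes the proof. ∎
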